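# A DIRECT PROOF OF THE GMRES BOUND FOR LOCALIZED INVARIANT SUBSPACE ILL-CONDITIONING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical eigenvalue bound for the residual norm of GMRES, applied to $Ax=b$ with $A$ nonsingular and diagonalizable, contains the condition number of the eigenvector matrix. Sacchi and Simoncini studied eigenbases obtained from an orthonormal basis by tilting one block of columns toward another. For these they replaced the condition number by a constant independent of the tilt parameter, at the price of a linear constraint on the residual polynomial. We give a simpler proof of their theorem, with the same constraint and the same constant. The tilted block is written as a sum of two terms in two ways, and both sums are inserted in the eigenvector equation. The constraint says that the first terms agree, so the second terms agree, and the bound follows. Neither the inverse of the eigenvector matrix nor a triangular form of $A$ is computed.

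**Key words.** GMRES convergence, constrained polynomial minimization, eigenvector conditioning, invariant subspaces

**AMS subject classifications.** 65F10, 15A18

## 1. Introduction.

The GMRES method of Saad and Schultz [6] approximates the solution of a linear system

$$Ax=b,$$

with $A\in\mathbb C^{n\times n}$ nonsingular and $b\in\mathbb C^n$. From an initial guess $x_0$ with residual $r_0=b-Ax_0$, it selects at step $m$ the vector $x_m\in x_0+\mathrm{span}\{r_0,Ar_0,\dots,A^{m-1}r_0\}$ whose residual $r_m=b-Ax_m$ is shortest. Equivalently,

$$\|r_m\|=\min_{p\in\mathbb P_m^*}\|p(A)r_0\|, \tag{1.1}$$

where $\mathbb P_m^*$ consists of the polynomials of degree at most $m$ with $p(0)=1$. Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. When $A=X\Lambda X^{-1}$ with $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$, (1.1) gives the classical estimate

$$\|r_m\|\le\kappa(X)\min_{p\in\mathbb P_m^*}\max_i|p(\lambda_i)|\,\|r_0\|,\qquad \kappa(X)=\|X\|\,\|X^{-1}\|. \tag{1.2}$$

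Some information beyond the spectrum is needed, since eigenvalues alone do not determine the convergence curve [2]. However, two almost parallel eigenvectors are enough to make $\kappa(X)$ large, even when GMRES is hardly slowed down. Several remedies are known. Embree [1] localizes the nonnormality by means of spectral projectors. Liesen and Strakoš [4] use a well-conditioned transformation to block diagonal form for a convection-diffusion problem. Titley-Peloquin, Pestana, and Wathen [9] keep the eigenvector coordinates of $r_0$ as weights in the polynomial problem.

Sacchi and Simoncini [8] (see also [7]) instead restrict the set of polynomials. In their model, $X$ is obtained from a unitary matrix by replacing one block of columns with a block that lies at distance $\varepsilon$ from the range of another. Their main result [8, Theorem 4.1], whose two-dimensional case is [8, Theorem 2.4], bounds $\|r_m\|$ by a constrained minimization problem on the spectrum, times a factor independent of $\varepsilon$. This work is discussed in the later accounts [3] and [10]. The only proof known to us is the original one, which inverts the triangular factor of $X$, computes the block triangular form of $p(A)$, substitutes the constraint, and factors the outcome.

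Our purpose is to prove the same theorem without this computation. We use only the eigenvector equation

$$p(A)X=Xp(\Lambda) \tag{1.3}$$

and the identity

$$u+\varepsilon v=(1-\varepsilon)u+\varepsilon(u+v). \tag{1.4}$$

The model, the constraint, and the bound are due to [8]. Our contribution is the argument, which relies on no result of that paper.

The paper is organized as follows. Section 2 shows the idea for a pair of eigenvectors. Section 3 proves the full theorem and can be read independently of section 2. In section 4 we compare the proof with the original one, and in section 5 we record what it gives without orthogonality.

## 2. Two almost parallel eigenvectors.

**2.1. The model.** Let $\widehat X=[\widehat x_1,\dots,\widehat x_n]$ be unitary and let $\varepsilon>0$. Following [8, section 2], set

$$X=[\widehat x_1,\ \widehat x_1+\varepsilon\widehat x_2,\ \widehat x_3,\dots,\widehat x_n],\qquad \Lambda=\mathrm{diag}(\alpha,\beta,\lambda_3,\dots,\lambda_n),\qquad A=X\Lambda X^{-1}, \tag{2.1}$$

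with $\Lambda$ nonsingular. The constraint of [8] is $p(\beta)=(p(\beta)-p(\alpha))/\varepsilon$, that is,

$$p(\alpha)=(1-\varepsilon)p(\beta). \tag{2.2}$$

It can be met in $\mathbb P_m^*$ for every $m\ge2$, for instance by $(1-z/\alpha)(1-z/\beta)$.

**2.2. A direct proof for two-dimensional ill-conditioning.** By (1.4), the second eigenvector is an affine combination of $\widehat x_1$ and $\widehat x_1+\widehat x_2$, with weights $1-\varepsilon$ and $\varepsilon$. The first weight is the factor that occurs in (2.2).

THEOREM 2.1 (Sacchi and Simoncini [8, Theorem 2.4]). *With $A$ as in* (2.1) *and $c_0=\widehat X^Hr_0$, we have for all $m\ge2$*

$$\|r_m\|\le\sqrt3\min_{\substack{p\in\mathbb P_m^*\\ p(\alpha)=(1-\varepsilon)p(\beta)}}\|p(\Lambda)c_0\|.$$

*Proof.* By (1.4), the eigenvector equation $p(A)(\widehat x_1+\varepsilon\widehat x_2)=p(\beta)(\widehat x_1+\varepsilon\widehat x_2)$ reads

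$$p(\alpha)\widehat x_1+\varepsilon\,p(A)\widehat x_2=(1-\varepsilon)p(\beta)\widehat x_1+\varepsilon\,p(\beta)(\widehat x_1+\widehat x_2).$$

Under (2.2) the first terms cancel, leaving $p(A)\widehat x_2=p(\beta)(\widehat x_1+\widehat x_2)$. All other $\widehat x_i$ are eigenvectors, so $p(A)r_0=Wp(\Lambda)c_0$ with $W=[\widehat x_1,\widehat x_1+\widehat x_2,\widehat x_3,\dots,\widehat x_n]$. Since $\|Wy\|^2=|y_1+y_2|^2+\sum_{i\ge2}|y_i|^2\le3\|y\|^2$ for all $y$, the claim follows from (1.1). ∎

## 3. A direct proof for close invariant subspaces.

Let $\widehat X=[\widehat X_1,\widehat X_2,\widehat X_3]$ be unitary, where $\widehat X_2$ and $\widehat X_3$ have $\ell_2$ and $\ell_3$ columns. Given $R_0\in\mathbb C^{\ell_2\times\ell_3}$ and $\varepsilon>0$, the model of [8, section 4] is

$$X=[\widehat X_1,\widehat X_2,X_3],\qquad X_3=\widehat X_2R_0+\varepsilon\widehat X_3,\qquad A=X\Lambda X^{-1}. \tag{3.1}$$

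Here $\Lambda=\mathrm{blkdiag}(\Lambda_1,\Lambda_2,\Lambda_3)$ is diagonal, nonsingular, and partitioned like $X$. The matrix $X$ is nonsingular because its range contains every column of $\widehat X$. The full rank assumption that [8] places on $R_0$ will not be needed. The constraint is

$$p(\Lambda_2)R_0=(1-\varepsilon)R_0\,p(\Lambda_3). \tag{3.2}$$

We denote by $W$ the matrix that $X$ becomes for $\varepsilon=1$:

$$W=[\widehat X_1,\widehat X_2,W_3],\qquad W_3=\widehat X_2R_0+\widehat X_3 .$$

As usual, a minimum over the empty set is $+\infty$.

THEOREM 3.1 (Sacchi and Simoncini [8, Theorem 4.1]). *With $A$ as in* (3.1) *and $c_0=\widehat X^Hr_0$, we have for all $m$*

$$\|r_m\|\le\gamma\min_{\substack{p\in\mathbb P_m^*\\ p(\Lambda_2)R_0=(1-\varepsilon)R_0p(\Lambda_3)}}\|p(\Lambda)c_0\|,\qquad \gamma:=\|W\|\le1+\|R_0\|. \tag{3.3}$$

*Proof.* Let $p\in\mathbb P_m^*$ satisfy (3.2). Write $X_3$ in two ways,

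$$X_3=\widehat X_2R_0+\varepsilon\widehat X_3=(1-\varepsilon)\widehat X_2R_0+\varepsilon W_3 .$$

The columns of $\widehat X_1$, $\widehat X_2$, and $X_3$ are eigenvectors. Inserting the first expression on the left of $p(A)X_3=X_3p(\Lambda_3)$ and the second on the right therefore gives

$$\widehat X_2\,p(\Lambda_2)R_0+\varepsilon\,p(A)\widehat X_3=\widehat X_2\,(1-\varepsilon)R_0\,p(\Lambda_3)+\varepsilon\,W_3\,p(\Lambda_3). \tag{3.4}$$

The first terms cancel by (3.2), so $p(A)\widehat X_3=W_3p(\Lambda_3)$. Together with $p(A)\widehat X_i=\widehat X_ip(\Lambda_i)$ for $i=1,2$, this says

$$p(A)\widehat X=Wp(\Lambda). \tag{3.5}$$

Hence $\|r_m\|\le\|p(A)\widehat Xc_0\|\le\|W\|\,\|p(\Lambda)c_0\|$, and $\|W\|\le\|\widehat X\|+\|\widehat X_2R_0\|=1+\|R_0\|$. ∎

*Remark* 3.2. In the proof of [8, Theorem 4.1], $\gamma$ is the norm of the block matrix with identity diagonal blocks and $R_0$ in position $(2,3)$. That matrix is $\widehat X^HW$, so the two constants are equal. The min-max version [8, (4.10)] follows from $\|p(\Lambda)c_0\|\le\max_i|p(\lambda_i)|\,\|r_0\|$.

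*Remark* 3.3. The minimization in (3.3) is a linearly constrained least squares problem, so the minimum is attained whenever the constraint can be met. This is the case for $m\ge\ell_2+\ell_3$, since $p$ may then vanish at all eigenvalues of $\Lambda_2$ and $\Lambda_3$.

The threshold $m\ge1+\ell_3$, mentioned after [8, Theorem 4.1] for $\ell_2\ge\ell_3$, does not suffice for every $R_0$. For example, let $R_0=(1,1,1)^T$ and let $\Lambda_2$ have three distinct eigenvalues. A feasible $p\in\mathbb P_2^*$ would take the same value at three points, so $p\equiv1$, which violates (3.2). This has no effect on the validity of the theorem.

## 4. Comparison with the original argument.

The proof in [8, section 4] has five steps. Equation numbers in this list refer to that paper.

1. Factor $X=\widehat X\widehat R$ and compute $\widehat R^{-1}$, in (4.3)–(4.4).
2. Multiply out $\widehat R\,p(\Lambda)\widehat R^{-1}$, in (4.5).
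3. Substitute the constraint into the off-diagonal block, using (4.6).
4. Factor the resulting block triangular matrix, in (4.9).
5. Take norms in the restricted minimization problem.

That proof is already elementary, and its steps 1–4 establish an identity equivalent to our (3.5). We keep step 5 and replace the other four by the single cancellation in (3.4). The blocks of order $1/\varepsilon$, which steps 1 and 2 create and step 3 removes, never appear. Obtaining a matrix function by comparing the two sides of a relation that it satisfies is an old device. A familiar instance is Parlett's recurrence [5], which comes from $Tf(T)=f(T)T$ for triangular $T$.

The new argument also explains the constraint and the constant. Since $\widehat X_2$ has full column rank, (3.4) shows that (3.2) is *equivalent* to (3.5). Thus the admissible polynomials are exactly those for which $p(A)$ maps the $i$th column of $\widehat X$ to $p(\lambda_i)$ times the $i$th column of $W$, for every $i$. The factor $1-\varepsilon$ is the weight in (1.4), and $\gamma$ is the norm of the eigenvector matrix of the model at $\varepsilon=1$.

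*Remark* 4.1. Other constraints correspond to other splittings of $X_3$. For any scalar $t$,

$$X_3=(1-t\varepsilon)\widehat X_2R_0+\varepsilon\,(t\widehat X_2R_0+\widehat X_3).$$

With $W_3=t\widehat X_2R_0+\widehat X_3$, the same proof gives (3.3) with $1-t\varepsilon$ in place of $1-\varepsilon$ and with $\gamma\le1+|t|\,\|R_0\|$. In the two-dimensional case $R_0=1$, the choices $t=1/(1+\varepsilon)$ and $t=2/(2+\varepsilon)$ give the two alternative constraints of [8, Remark 2.6], in which $(p(\beta)-p(\alpha))/\varepsilon$ equals $p(\alpha)$ and $(p(\alpha)+p(\beta))/2$, respectively. For the second of these, the factorization in [8] leaves a triangular factor acting on $c_0$. Here $c_0$ is unchanged.

## 5. The nonorthogonal situation.

Orthogonality played no part in the derivation of (3.5). Let $A=X\Lambda X^{-1}$ be any nonsingular diagonalizable matrix, and write

$$X=[U,X_3],\qquad X_3=UC+\varepsilon Z,\qquad\Lambda=\mathrm{blkdiag}(\Lambda_U,\Lambda_3), \tag{5.1}$$

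for some $\varepsilon>0$ and matrices $C$ and $Z$. The rank revealing QR factorization used in [8, section 5] supplies such a splitting, with $UC$ the orthogonal projection of $X_3$ onto the range of $U$. The matrix $Y=[U,Z]$ is nonsingular, because its range contains every column of $X$.

PROPOSITION 5.1. *Assume* (5.1)*, and let $\mathbb F_m$ be the set of $p\in\mathbb P_m^*$ such that $p(\Lambda_U)C=(1-\varepsilon)Cp(\Lambda_3)$. Then*

$$\|r_m\|\le(1+\|C\|)\,\|Y\|\min_{p\in\mathbb F_m}\|p(\Lambda)Y^{-1}r_0\|.$$

*Proof.* Let $p\in\mathbb F_m$. Equation (3.4), with $U,\Lambda_U,C,Z$ in place of $\widehat X_2,\Lambda_2,R_0,\widehat X_3$, gives $p(A)Y=[U,UC+Z]\,p(\Lambda)$. Apply both sides to $Y^{-1}r_0$, and use (1.1) together with $\|[U,UC+Z]\|\le\|Y\|+\|U\|\,\|C\|\le(1+\|C\|)\|Y\|$. ∎

For $C=0$ and $\varepsilon=1$ the constraint disappears, and one recovers the weighted least squares bound of [9]. In general, $\kappa(X)$ in (1.2) can be replaced by $(1+\|C\|)\kappa(Y)$, provided that the minimum is taken over $\mathbb F_m$. Each nonzero entry of $C$ imposes a scalar condition on $p$. For a dense $C$, the set $\mathbb F_m$ may therefore be empty until $m$ is large, and the bound then says nothing about the early iterations.

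## 6. Conclusions.

For the localized ill-conditioning model of Sacchi and Simoncini, the constrained GMRES bound follows from one cancellation in the eigenvector equation. The argument gives their theorem with its original constant and shows where the constraint comes from. It also applies to their alternative constraints and, with a suitably modified constraint and constant, to nonorthogonal bases. It gives only an upper bound, and does not address how closely the GMRES polynomial itself satisfies the constraint, a question explored numerically in [8].
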